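# Invisible Coalitions: The Limits of Disagreement Graphs for Learning from Multiple Annotators

Claude

*Autonomous unpublished manuscript*

## Abstract

Many aggregators summarize an annotator pool by its pairwise disagreement graph, then label each item from that graph and the item's votes. We study how accurate such *graph rules* can be. Suppose $M$ annotators each label all of $n\ge M^5$ items, honest annotators follow the uniform-noise model with common skill $\theta$, and a fraction $\beta$ collude after seeing the true and the honest labels. For $\beta<\theta/(1+\theta)$, majority vote is already exponentially accurate. For $\theta/(1+\theta)<\beta<1/2$, we construct a coalition that leaves **every entry of the empirical graph exactly unchanged** and forces every graph rule to have error at least $(\kappa-o(1))/M$, with $\kappa$ explicit. A polynomial-time graph rule matches $\kappa$ against all coalitions when $\beta\le1-1/\sqrt2$, and matches the order $1/M$ up to $\beta<1/2$. An inefficient rule that reads the whole annotation matrix has error $O(1/n+e^{-cM})$. The same technique limits reliability diagnostics. Without collusion and with $n\ge CM\log M$, eigenvector centrality resolves differences of order $\sqrt{n/M}$ in annotators' error counts, and no function of the graph has a finer worst-case resolution.

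## 1. Introduction

Supervised learning relies on labels from annotators of unknown quality, and their agreement with one another is often the only evidence of that quality. Disagreement Graph Networks (DGN; Zhu, 2026) build an aggregator on this evidence. The method DGN-S forms the graph of pairwise disagreement rates, converts strength and eigenvector centrality into weights, and takes a weighted vote. Zhu proves that centrality is asymptotically monotone in error rate for independent annotators, and argues informally that the graph also exposes correlated clusters.

How much could be gained by replacing centrality with a better graph statistic, or the weighted vote with a better decision rule? We optimize over both choices. The obstacle is that the graph records how far a group of annotators strays from the others *on average*. It does not record whether that deviation is spread over all items or concentrated on a few. A coalition can track the honest vote shares almost perfectly on most items and spend the deviation it saves on creating ties.

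**Scope of claims.** All results assume complete annotation and a fixed number of classes. The aggregation lower bound covers DGN-S and DGN-S-auto. It does not cover DGN-EM or other methods that iterate over the whole matrix.

Our contributions are:

1. **An invisible attack** (Theorem 1). In the collusion model above, every graph rule mislabels at least $(\kappa-o(1))n/M$ items in expectation, although the graph is identical to that of an honest pool.
2. **Tightness and separation** (Theorem 2, Proposition 3). The constant $\kappa$ is minimax for $\beta\le1-1/\sqrt2$. With sufficiently many items, $2r$-way statistics give error $\Theta(M^{-r})$, whereas the full matrix gives exponentially small error.
3. **The resolution of centrality** (Theorem 4). For independent annotators, we give a finite-sample version of Zhu's monotonicity theorem, with a matching lower bound for all graph statistics when $n\ge CM\log M$.

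## 2. Related Work

**Aggregation from pairwise agreement.** Ghosh et al. (2011), Bonald and Combes (2017), Meir et al. (2023) and Zhu (2026) derive voting weights from pairwise statistics. Their guarantees assume independent errors.

**Adversarial crowdsourcing.** The closest work allows a minority of arbitrary annotators. Kleindessner and Awasthi (2018) estimate error rates in that setting. Ma and Olshevsky (2020) recover the honest skills from a corrupted agreement matrix and then take a weighted vote. Traganitis and Giannakis (2021) detect adversaries from the same matrix. Our lower bound holds when the skills are known and the matrix has no corrupted entry, so better completion or detection cannot evade it. Miao et al. (2018) design disguised attacks on one aggregator, whereas ours defeats all graph rules at once.

**Voting under dependence.** Lacasse et al. (2006) bound majority-vote error through disagreement. That pairwise independence permits tail probabilities of order $1/M$ is classical, and Benjamini et al. (2012) study higher orders by a duality that we reuse. Balasubramanian et al. (2026) separate weighted voting from Bayes-optimal aggregation under Ising dependence. These results concern particular voting rules or population moments. To our knowledge, the minimax constant over all graph rules and the exact preservation of the empirical graph are new.

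**Borrowed tools.** We use the concavity of random-walk entropy (Kaimanovich and Vershik, 1983), elimination of conflicting pairs (Hirt et al., 2000), and resilient subsets (Steinhardt et al., 2018).

## 3. Problem Formulation

**Setup.** Item $k\in[n]$ has true label $y_k\in[K]$, and annotator $i\in[M]$ reports $A_{ik}\in[K]$. The disagreement graph $\Omega(A)$ has entries
$$\omega_{ij}=\frac1n\sum_k\mathbb I[A_{ik}\ne A_{jk}].$$
The vote shares of a set $D$ of annotators are $x_{D,k}=|D|^{-1}\sum_{i\in D}e_{A_{ik}}\in\mathbb R^K$. Norms are Euclidean unless marked, and vector inequalities are coordinatewise. Constants $c,C>0$ never depend on $M$ or $n$.

**Annotator model.** Let $u$ be the uniform distribution on $[K]$ and put $\mu_a=\theta e_a+(1-\theta)u$. An honest matrix $A^0$ has independent entries $A^0_{ik}\sim\mu_{y_k}$. Two honest annotators disagree with probability
$$\omega^*=1-\|\mu_a\|^2=(1-1/K)(1-\theta^2).$$
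An unknown coalition $S$ of $s=\lfloor\beta M\rfloor$ annotators sees $y$ and $A^0$, then replaces its own rows to produce $A$. The honest set $H$ has size $h=M-s$.

**Goal.** A *graph rule* outputs $\hat y_k=f_k(\Omega(A),A_{\cdot k})$. The functions $f_k$ may be randomized and nonlinear, and may depend on $\theta$ and $\beta$. Its error is $\frac1n\sum_k\mathbb P(\hat y_k\ne y_k)$. Let $R_{\rm graph}$ be the smallest error that a graph rule can guarantee over all truths, coalitions and strategies.

If $\beta<\theta/(1+\theta)$, the expected honest margin $h\theta$ exceeds $s$ by $cM$. Majority vote then has error at most $Ce^{-cM}$ by Hoeffding's inequality. We study larger coalitions.

## 4. Invisible Coalitions

### 4.1. The Deviation Budget

For weights with $\sum_iw_i=0$, expanding the square gives
$$\frac1n\sum_k\Big\|\sum_iw_ie_{A_{ik}}\Big\|^2=-\sum_{i\ne j}w_iw_j\omega_{ij}.\tag{1}$$
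If all edges equal $\omega^*$, the mean squared distance between the overall and the honest vote shares is therefore $\omega^*s/(hM)$. This is the coalition's budget.

### 4.2. The Cost of a Tie

Shares $x$ can arise from honest shares $\mu_a$ only if $x\ge(1-\beta)\mu_a$. For $\theta/(1+\theta)<\beta<1/2$, define
$$\psi=\Big(\big(\tfrac12-\beta\big)\theta-\frac{\beta(1-\theta)}K\Big)_+,\qquad
\Delta=\theta^2+\frac{4K}{K-2}\psi^2,\qquad
\boxed{\kappa=\frac{\beta}{1-\beta}\cdot\frac{\omega^*}{\Delta}}$$
When $K=2$ we have $\psi=0$ and set $\Delta=\theta^2$.

**Lemma 1 (Tie Cost).** *Let $J$ be a set of $j\ge2$ labels. If a probability vector $x$ satisfies $x\ge(1-\beta)\mu_a$ for all $a\in J$, then $\sum_{a\in J}\|x-\mu_a\|^2\ge(j-1)\Delta$. For $j=2$, some such vector $\tau_J$ has $\|\tau_J-\mu_a\|^2=\Delta/2$ for both $a\in J$.*

A tie costs $\Delta/2$ and causes half an error, so the budget suggests an error rate of $\kappa/M$.

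**Worked example.** Take two classes, honest accuracy 65% ($\theta=0.3$), and $\beta=1/4$. Then $\kappa=\frac13\cdot\frac{0.455}{0.09}\approx1.69$.

### 4.3. A Matching Rule

Fix $\beta'\in(\beta,1/2)$. Choose $\eta>0$ so small that $\Delta'=\Delta(\beta')-6\eta>0$, and that $\|x'-\mu_a\|\le\eta$ implies $(1-\beta)x'\ge(1-\beta')\mu_a$.

**Algorithm 1** Prune-and-Vote

1. Call a pair *conflicting* if $|\omega_{ij}-\omega^*|>\delta:=2\sqrt{\log M/n}$.
2. Delete the annotators in a maximal matching of conflicting pairs. Let $U$ be those remaining.
3. On item $k$, put $x=x_{U,k}$ and $r_a=(\|x-\mu_a\|-\eta)_+^2$.
4. Output each label $a$ satisfying $x\ge(1-\beta')\mu_a$ with probability $(1-r_a/\Delta')_+$. Assign any leftover probability arbitrarily.

**Complexity.** The running time is $O(M^2n)$, dominated by building the graph.

## 5. Theoretical Analysis

### 5.1. Minimax Error of Graph Rules

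**Assumption 1.** *The parameters $K\ge2$, $\theta\in(0,1)$ and $\theta/(1+\theta)<\beta<1/2$ are fixed, $M\to\infty$, and $n\ge M^5$.*

**Theorem 1 (Invisible Coalition).** *Under Assumption 1, let $y$ and $S$ be uniformly random. There is a coalition strategy with $\Omega(A)=\Omega(A^0)$ always, against which every graph rule has error at least $(\kappa-o(1))/M$.*

*Proof sketch.* The coalition creates ties on a fraction $(2\kappa+o(1))/M$ of the items and mirrors the honest shares elsewhere, so that every edge keeps its expectation. It then cancels the sampling fluctuations exactly on $o(n)$ reserved items. The graph is now independent of $S$ and cannot break the ties. See Appendix A.3. □

**Theorem 2 (Matching Upper Bound).** *Under Assumption 1, if $\beta\le1-1/\sqrt2$, then*
$$R_{\rm graph}=\frac{\kappa+o(1)}M.$$
*For larger $\beta<1/2$,*
$$\kappa-o(1)\le MR_{\rm graph}\le\frac{(\sqrt2-1)^2}{1-2\beta}\cdot\frac{\omega^*}\Delta+o(1).$$
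*Against strategies that preserve the graph, the minimax error is $(\kappa+o(1))/M$ throughout Assumption 1. Algorithm 1 approaches each upper constant as $\beta'\downarrow\beta$ and $\eta\downarrow0$.*

*Proof.* See Appendix A.4. □

### 5.2. Richer Statistics

An *order-$d$ rule* sees the item's votes and the joint label counts of every $d$ annotators.

**Proposition 3 (Separation).** *Suppose Assumption 1 holds.*

*(a) For fixed $r\ge1$, all large $M$ and all $n\ge n_0(M)$, the minimax error of order-$2r$ rules is $\Theta(M^{-r})$.*

*(b) Some rule that reads all of $A$ has error $O(1/n+e^{-cM})$.*

*Proof.* See Appendix A.5. The upper bounds use exhaustive search. □

**Remark 1.** *Zhu (2026) proposes class-conditioned disagreement graphs as an extension. If these are computed from pairwise label counts, part (a) with $r=1$ shows that they cannot improve the order $1/M$.*

### 5.3. The Resolution of Centrality

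**Assumption 2.** *There is no coalition and $M\ge3$. Each annotator $l$ has its own skill $\theta_l\in[\theta_0,1-\theta_0]$, for a fixed $\theta_0>0$.*

Let $N_i$ be the number of items that annotator $i$ gets wrong. Let $\mathbf v$ be a nonnegative unit leading eigenvector of $\Omega$.

**Theorem 4 (Optimal Resolution).** *Under Assumption 2, fix annotators $i\ne j$.*

*(a) Conditionally on any rows $i,j$ with $N_i-N_j=g>0$, we have $\mathbb P(v_i\le v_j)\le C\sqrt{1+n/M}/g$.*

*(b) Suppose $\theta_i=\theta_j$, $n\ge CM\log M$, and $g\in[2,n]$ is even. Conditionally on $|N_i-N_j|=g$, every function of $\Omega$ names the annotator with more errors with probability at most $\frac12+Cg\sqrt{M/n}$.*

*Proof.* See Appendix A.6. □

**Remark 2.** *This loss is also caused by the graph. When $n\le e^{cM}$, majority vote is right on every item with high probability, so the full matrix gives every $N_i$ exactly.*

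## 6. Discussion and Limitations

In the collusion model, no graph rule retains exponential accuracy beyond the threshold at which majority vote loses it. The graph still helps there: it reduces a constant worst-case error to order $1/M$.

**Limitations.** *(i)* The constant against unrestricted coalitions remains open for $\beta>1-1/\sqrt2$. Under Assumption 1, the range where it is settled requires $\theta<\sqrt2-1$. *(ii)* The coalition sees the true and the honest labels. *(iii)* The condition $n\ge M^5$ is not optimized, and sparse annotation is not treated. *(iv)* The aggregation upper bounds assume a known common skill.

## 7. Conclusion

A disagreement graph limits a coalition's total deviation but cannot show where it is spent. Under our assumptions, this fixes the best aggregation error at order $1/M$. For comparing independent annotators on many items, centrality already has the best resolution that the graph permits.

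## Impact Statement

The attack shows that agreement tables alone cannot certify the absence of collusion. Audits of annotation quality should therefore retain item-level labels.

## A. Complete Proofs

### A.1. Proof of Lemma 1 (Tie Cost)

Put $\pi=(1-\theta)/K$. The centroid $\bar\mu$ of $\{\mu_a:a\in J\}$ equals $\pi+\theta/j$ on $J$ and $\pi$ elsewhere, and
$$\sum_{a\in J}\|x-\mu_a\|^2=(j-1)\theta^2+j\|x-\bar\mu\|^2.$$
This proves the inequality if $\psi=0$. Otherwise, for $a\in J$,
$$x_a-\bar\mu_a\ge(1-\beta)(\pi+\theta)-\pi-\theta/2=\psi.$$
The coordinates of $x-\bar\mu$ sum to zero. Hence $j<K$, and Cauchy–Schwarz gives $\|x-\bar\mu\|^2\ge jK\psi^2/(K-j)$. Now use $j^2\ge4(j-1)$.

For $j=2$ and $\psi=0$, take $\tau_J=\bar\mu$. If $\psi>0$, add $\psi$ to the two coordinates in $J$ and subtract $2\psi/(K-2)$ from the others. The coordinates in $J$ become $(1-\beta)(\pi+\theta)$. The others exceed $(1-\beta)\pi$, because $(1-\beta)(1+\theta)<1$. Equality holds above, and the two distances agree by symmetry. □

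### A.2. A Shift Lemma

Designate one wrong label $y'_k$ on each item. For $m$ honest annotators, define
$$\phi_k(l)=\mathbb I[A^0_{lk}=y'_k]-\mathbb I[A^0_{lk}=y_k].$$
If another annotator switches from $y_k$ to $y'_k$, its agreement counts with these $m$ change by $\phi_k$.

Suppose each of the $m$ annotators gives each label with probability at least a fixed $p>0$. Let $\Lambda=\{0,\pm2\}$ if $K=2$, and $\Lambda=\{0,\pm1,\pm2\}$ otherwise. The vectors $D_j=\phi_{2j}-\phi_{2j-1}\in\Lambda^m$ are i.i.d. Their coordinates are independent and symmetric, and take each value in $\Lambda$ with probability at least $p^2$. Put $\Sigma_q=\sum_{j\le q}\xi_jD_j$, where the $\xi_j$ are independent fair bits.

**Lemma 2 (Shift Invariance).** *If $q\ge Cm\log(m+1)$, then every $g\in\Lambda^m$ satisfies*
$$\gamma(g):=\mathbb E_D\,\mathrm{TV}(\Sigma_q,\Sigma_q+g)\le C\sqrt{m/q},$$
*where the total variation distance is conditional on $D$.*

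**Roadmap.** An entropy argument handles a random shift. Symmetry then extends the bound to every fixed shift.

**Step 1: Entropy grows slowly.** Let $\mathsf H_j$ be the entropy of $\Sigma_j$ given $D$. By symmetry, $\mathsf H_{j+1}-\mathsf H_j=I(\xi_1;\Sigma_{j+1}\mid D)$, which is nonincreasing in $j$ by data processing. Each coordinate of $\Sigma_q$ is an integer with conditional variance at most $q$, so $\mathsf H_q\le\frac m2\log q+Cm$.

Let $q'=\lfloor q/2\rfloor$. Two independent bit strings of length $q'$ differ in at least $q'/4$ places, except with probability $e^{-cq}$. Given such strings, each coordinate of the difference of their sums vanishes with probability at most $C/\sqrt q$. This follows by conditioning on magnitudes and applying the Erdős–Littlewood–Offord inequality: a sum of $t$ nonzero numbers with random signs has atoms at most $C/\sqrt t$.

The coordinates are independent, so the collision probability is at most $e^{-cq}+(C/\sqrt q)^m\le(C'/\sqrt q)^m$. Jensen's inequality gives $\mathsf H_{q'}\ge\frac m2\log q-Cm$. Since increments are nonincreasing,
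$$\mathsf H_{q+1}-\mathsf H_q\le Cm/q.$$

**Step 2: Random shifts.** This increment is the expected Jensen–Shannon divergence between $\Sigma_q$ and $\Sigma_q+D_{q+1}$. Pinsker's inequality gives $\mathbb E\gamma(D_{q+1})\le C\sqrt{m/q}$.

**Step 3: Fixed shifts.** The function $\gamma$ is subadditive. It is also invariant under changing the sign of any coordinate, because the law of $D$ is.

Let $L=\lceil p^{-2}\rceil$. Split $g$ into $L$ pieces by assigning each coordinate to an independent uniform piece. Then $\gamma(g)\le L\,\mathbb E\gamma(g')$, where $g'$ is the first piece.

Couple two copies $D',D''$ of $D_1$ independently in each coordinate $l$. If $g_l\ne0$, use the values $(g_l,0)$ and $(0,g_l)$ with probability $1/(2L)$ each. In all other cases make the copies equal. This is possible since $1/(2L)\le p^2$. The difference $D'-D''$ is distributed as $g'$ with random signs, so $\mathbb E\gamma(g')\le2\,\mathbb E\gamma(D_{q+1})$. □

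### A.3. Proof of Theorem 1 (Invisible Coalition)

**Roadmap.** Steps 1 and 2 construct an attack that preserves the expected graph. Step 3 restores the empirical graph. Step 4 bounds the error.

Reserve $\lceil n/\log M\rceil$ items and call the others *working* items. To *round* a nonnegative vector with integer sum means to draw an integer vector with that sum and that expectation, each coordinate being a floor or a ceiling. Systematic sampling does this.

**Step 1: The attack.** For each unordered pair $J=\{a,b\}$, fix a probability vector $\tau_J^\circ$ that strictly exceeds $(1-\beta)\max(\mu_a,\mu_b)$ in every coordinate. One exists because the latter vector has sum $(1-\beta)(1+\theta)<1$. Let $T_J$ be a rounding of
$$M\big[(1-M^{-1/4})\tau_J+M^{-1/4}\tau_J^\circ\big].$$

Treat the working items independently. On an item with truth $a$, let $x$ be the honest shares. Let $G$ be the event $\|x-\mu_a\|\le M^{-1/3}$, which has probability $1-o(1)$. Toss a coin with heads probability $\varepsilon$.

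- On heads and $G$, *attack*: choose a uniform label $b\ne a$ and use the coalition counts $T_{\{a,b\}}-hx$.
- Otherwise use a rounding of $s\big(x+t\,\mathbb I_G(\mu_a-u)\big)$.

Distribute the counts uniformly at random among the members of $S$. For large $M$ and $t=O(1/M)$, all counts are nonnegative. In the first case this holds because $M^{-1/4}\gg M^{-1/3}$.

**Step 2: Matching expectations.** Let $z$ be the coalition's shares and $d=z-x$. We choose $\varepsilon$ and $t$ so that
$$\mathbb E\langle x,d\rangle=-\frac{\omega^*}h,\qquad\mathbb E\|d\|^2=\frac{\omega^*}h+\frac{\omega^*}s.\tag{2}$$
The first left side is $\varepsilon b_0+(1-\varepsilon)tb_1$, where $b_0=O(1)$ and $b_1\to\|\mu_a-u\|^2>0$. Neither coefficient depends on $\varepsilon$ or $t$. For $\varepsilon\in[\kappa/M,3\kappa/M]$, the first equation thus has a continuous solution $t(\varepsilon)=O(1/M)$.

On an attacked item, $T_J/M=x+(s/M)d$. Lemma 1 therefore gives
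$$\mathbb E\|d\|^2=\varepsilon\Big(\frac\Delta{2\beta^2}+o(1)\Big)+O(M^{-2}).$$
This is continuous in $\varepsilon$, since a rounded coordinate with fractional part $f$ has variance $f(1-f)$. The intermediate value theorem solves (2) with $\varepsilon=(2\kappa+o(1))/M$.

We have $\mathbb E\|x\|^2=1-\omega^*+\omega^*/h$. So (2) gives $\mathbb E\langle x,z\rangle=1-\omega^*$ and $\mathbb E\|z\|^2=1-\omega^*+\omega^*/s$. By symmetry, a member of $S$ agrees with an honest annotator with probability $\mathbb E\langle x,z\rangle$, and with another member with probability $(s\,\mathbb E\|z\|^2-1)/(s-1)$. Both equal $1-\omega^*$.

**Step 3: Exact repair.** Given $S$, the change in each agreement count is a sum of independent mean-zero terms in $[-1,1]$. By Hoeffding's inequality, all changes have size at most $B=4\sqrt{n\log M}$, except with probability $O(M^{-6})$.

If $K=2$, each member who changed an odd number of labels also flips its label on one reserved item. All agreement changes are then even. For every $K$, the repair now splits into at most $M(B+2)$ *tasks*. A task asks one member $i\in S$ to change its vector of agreement counts by a prescribed $g\in\Lambda^{M-1}$.

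Attempt each task on a fresh block of $\lceil C_1M\log M\rceil$ pairs of reserved items. Call a pair *mixed* if $i$ gave the true label on one item and the designated wrong label on the other. For large $C_1$, with probability at least $3/4$ there are enough mixed pairs for Lemma 2 to give $\gamma(g)\le1/4$.

Given which pairs are mixed, their orientations are fair bits independent of the other rows. They contribute $\Sigma_q$, plus a term independent of the orientations, to the agreement counts of $i$. Except with probability $\gamma(g)$, the point $\Sigma_q+g$ lies in the conditional support of $\Sigma_q$. Reorienting pairs then completes the task. If this is impossible, leave the block unchanged and use the next one.

Each attempt succeeds with conditional probability at least $1/2$. There are at least $cn/(M\log^2M)$ blocks. Since $n\ge M^5$, this exceeds $M(B+2)$ by an unbounded factor. By a Chernoff bound, the whole repair fails with probability $o(1/M)$. On failure, the coalition submits its original rows. Thus $\Omega(A)=\Omega(A^0)$ always.

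**Step 4: Ties cannot be broken.** The graph $\Omega(A^0)$ has entropy at most $M^2\log(n+1)$ and is a symmetric function of $n$ i.i.d. items. Hence
$$I\big((y_k,A^0_{\cdot k});\Omega(A^0)\big)\le M^2\log(n+1)/n.$$
The set $S$ and the coalition's coins are independent of $(y,A^0)$. By Pinsker's inequality, replacing the graph with an independent copy changes the error on the column from Step 1 by $o(1/M)$. Repair failure contributes another $o(1/M)$.

Condition on an attack and on the unordered pair $J$. The truth is uniform on $J$, and the total counts $T_J$ are independent of it. Since $S$ is uniform, the column is a uniform arrangement of these counts under either truth. Every rule therefore errs with conditional probability at least $1/2$.

Each working item has error at least $\varepsilon\,\mathbb P(G)/2-o(1/M)=(\kappa-o(1))/M$. Working items form a $1-o(1)$ fraction of all items. □

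### A.4. Proof of Theorem 2 (Matching Upper Bound)

**Step 1: Honest subsets concentrate.** For fixed $\eta>0$, let
$$Z_\eta=\max_{D\subseteq H,\ |D|\ge M-2s}\#\{k:\|x_{D,k}-\mu_{y_k}\|>\eta\}.$$
Put $\lambda=\eta^2(1-2\beta)M/K$. For each $D$, Hoeffding's inequality shows that the count is a sum of independent indicators with means at most $2Ke^{-2\lambda}$. Thus $e^{\lambda\mathbb EZ_\eta}\le2^M\exp(2Kne^{-\lambda})$, and
$$\mathbb EZ_\eta\le C(1+ne^{-cM}).\tag{3}$$

**Step 2: The rule is well defined.** Let $J$ be the set of labels with a positive prescribed probability, and suppose $j=|J|\ge2$. Since $r_a\ge\|x-\mu_a\|^2-3\eta$, Lemma 1 at $\beta'$ gives $\sum_{a\in J}r_a\ge(j-1)\Delta'$. The prescribed probabilities therefore sum to at most one.

**Step 3: Errors consume budget.** Except with probability $O(M^{-6})$, no honest pair conflicts. Assume this, and suppose $\ell$ pairs are deleted. Each contains a coalition member, so
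$$\frac{|U\cap S|}{|U|}\le b:=\frac{s-\ell}{M-2\ell}\le\beta.$$
The set $D=U\cap H$ has size at least $h-\ell\ge M-2s$.

On all but $Z_\eta$ items, $\|x_{D,k}-\mu_{y_k}\|\le\eta$. On those items,
$$x_{U,k}\ge(1-\beta)x_{D,k}\ge(1-\beta')\mu_{y_k}.$$
The error probability is then at most $r_{y_k}/\Delta'\le\|x_{U,k}-x_{D,k}\|^2/\Delta'$.

The set $U$ has no conflicts. Apply (1) to $w=\mathbf 1_U/|U|-\mathbf 1_D/|D|$, and use $|U|=(M-2s)/(1-2b)$:
$$\frac1n\sum_k\|x_{U,k}-x_{D,k}\|^2\le\omega^*\Big(\frac1{|D|}-\frac1{|U|}\Big)+4\delta\le\frac{\omega^*}{M-2s}\cdot\frac{b(1-2b)}{1-b}+4\delta.$$
Both $\delta$ and $\mathbb EZ_\eta/n$ are $o(1/M)$.

**Step 4: Optimization.** The function $b(1-2b)/(1-b)$ increases up to $b=1-1/\sqrt2$, where it attains its maximum $(\sqrt2-1)^2$. If the graph is preserved, then $\ell=0$ except with probability $O(M^{-6})$. Letting $\beta'\downarrow\beta$ and $\eta\downarrow0$ after $M\to\infty$ proves all the upper bounds. Theorem 1 gives the lower bounds. □

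### A.5. Proof of Proposition 3 (Separation)

**Step 1: Moment matching.** Let $P=\mu_a^{\otimes s}$ and $z\in[K]^s$. Consider the laws with the same $2r$-way marginals as $P$. By linear programming duality, the largest mass they can put on $z$ is
$$\min\{\mathbb E_Pf:f\ge\mathbb I_{\{z\}},\ \deg f\le2r\}.$$
Here degree at most $2r$ means a sum of functions of $2r$ coordinates each.

This space has an orthonormal basis of $O(s^{2r})$ uniformly bounded functions, so $f(z)\le Cs^r\|f\|_{L^2(P)}$. Hypercontractivity gives $\|f\|_{L^2(P)}\le C\|f\|_{L^1(P)}$ for fixed degree and fixed minimum label probability (O'Donnell, 2014, Chapter 10). The minimum is thus at least $cM^{-r}$. By mixing, every law $\nu$ on $[K]^s$ has a law $P'\ge cM^{-r}\nu$ with the same $2r$-way marginals as $P$.

**Step 2: Lower bound in (a).** Take $y$ and $S$ uniform, fix a large $M$, and let $n\to\infty$. Group the items by their truth and their honest votes. In each group satisfying $G$, let $\nu$ be the coalition's law on an attacked item in A.3, and take $P'$ from Step 1.

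In a group of $n'$ items, the original counts of coalition vote patterns are $n'P+o(n)$ in probability. The vectors with zero $2r$-way marginals form a rational subspace. It therefore contains an integer vector within $O_M(1)$ of $n'(P'-P)/2$. Add this vector to the counts. Since $P$ has full support, the result is nonnegative with probability tending to one. Assign the resulting patterns to the group's items in random order.

All $2r$-way counts remain those of $A^0$. They have entropy $O_M(\log n)$, so they are asymptotically independent of any one item. Up to $o(1)$, the coalition's law on an item is $(P+P')/2\ge cM^{-r}\nu/2$. Step 4 of A.3 now gives error at least $c'M^{-r}$.

**Step 3: Upper bound in (a).** Among sets $H'$ of size $h$, minimize
$$\Psi(H')=\max_{D\subseteq H',\ |D|=M-2s}\ \frac1n\sum_k\|x_{D,k}-x_{H',k}\|^{2r},$$
and take the majority vote of $H'$. The $2r$-way counts determine $\Psi$. By Hoeffding's inequality and the law of large numbers, $\mathbb E\Psi(H)\le CM^{-r}$ for large $n$.

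Choose $D\subseteq H\cap H'$ of size $M-2s$. An error on item $k$ requires $\|x_{D,k}-\mu_{y_k}\|>\theta/4$ or $\|x_{D,k}-x_{H',k}\|>\theta/4$. Apply (3) to the first event and Markov's inequality to the second.

**Step 4: Part (b).** Choose $H'$ of size $h$ and $\hat y\in[K]^n$ to minimize
$$\max_{D\subseteq H',\ |D|=M-2s}\#\{k:\|x_{D,k}-\mu_{\hat y_k}\|>\theta/4\}.$$
The minimum is at most $Z_{\theta/4}$. Taking $D\subseteq H\cap H'$ shows that $\hat y$ and $y$ differ on at most $2Z_{\theta/4}$ items. Now apply (3). □

### A.6. Proof of Theorem 4 (Optimal Resolution)

Every label has probability at least $p=\theta_0/K$.

**Step 1: Eigenvector stability.** Condition on rows $i,j$. Let $\bar\Omega$ be the conditional mean of $\Omega$, with leading eigenpair $(\bar\lambda,\bar{\mathbf v})$. Its off-diagonal entries, except for the pair $i,j$, are at least $p$. Hence $pM/3\le\bar\lambda\le M$.

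The eigen-equation gives $\|\bar{\mathbf v}\|_\infty\le C/\sqrt M$, so $\|\bar{\mathbf v}\|_1\ge c\sqrt M$. Applying it again gives $\bar v_l\ge c/\sqrt M$ for $l\ne i,j$.

The agreement matrix $\mathbf 1\mathbf 1^\top-\bar\Omega$ is positive semidefinite, so $\bar\Omega$ has second eigenvalue $\bar\lambda_2\le0$. The Davis–Kahan variant of Yu et al. (2015) states that
$$\|\mathbf v-\bar{\mathbf v}\|\le2^{3/2}\|\Omega-\bar\Omega\|_{\rm op}/(\bar\lambda-\bar\lambda_2).$$
Since $\mathbb E\|\Omega-\bar\Omega\|_F^2\le M^2/n$, we obtain $\mathbb E\|\mathbf v-\bar{\mathbf v}\|^2\le C/n$. Thus $\sum_{l\ne i,j}\theta_lv_l\ge c\sqrt M$, except with probability $C/n$.

**Step 2: Part (a).** Write $n(\omega_{il}-\omega_{jl})=\theta_lg+\zeta_l$ for $l\ne i,j$. The $\zeta_l$ are independent and centered, with variances at most $n$. Subtracting two rows of the eigen-equation, as Zhu (2026) does, gives
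$$n(\lambda_{\max}(\Omega)+\omega_{ij})(v_i-v_j)=g\sum_{l\ne i,j}\theta_lv_l+\sum_{l\ne i,j}\zeta_lv_l.$$
Splitting $\mathbf v=\bar{\mathbf v}+(\mathbf v-\bar{\mathbf v})$ and using Cauchy–Schwarz gives $\mathbb E|\sum_l\zeta_lv_l|\le\sqrt n+C\sqrt M$. Markov's inequality and $g\le n$ prove (a).

**Step 3: Nearby counts give nearby laws.** For (b), we may assume $g\le\sqrt n$, since otherwise the bound is trivial. Let $F$ be the set of items on which exactly one of $i,j$ is right. Condition on $F$, on the wrong label given on each of its items, and on both rows outside $F$. Designate those wrong labels in the definition of $\phi_k$.

The set $R\subseteq F$ on which $i$ is wrong is uniform, and $N_i-N_j=2|R|-|F|$. The graph is determined by the other $M-2$ rows and $\sum_{k\in R}\phi_k$. By the symmetry of uniform noise, its law $Q_r$ given $R$ depends only on $r=|R|$.

Suppose $|F|\ge p^2n$ and $|r-|F|/2|\le\sqrt n$. Choose disjointly in $F$ a family of $q=\lfloor|F|/4\rfloor$ pairs, $r-q$ further items, and two items $k,k'$. Form $R$ from the further items and one random item of each pair. Adding $k,k'$ shifts the sum by $\phi_k+\phi_{k'}\in\Lambda^{M-2}$, which is independent of the pairs. Lemma 2 gives
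$$\mathrm{TV}(Q_r,Q_{r+2})\le C\sqrt{M/n}.$$

**Step 4: Part (b).** Given $|N_i-N_j|=g$, the values $r=(|F|\pm g)/2$ are equally likely. They are joined by $g/2$ steps of size two. If $|F|\ge p^2n$, every test therefore succeeds with probability at most $\frac12+Cg\sqrt{M/n}$.

Finally, $\mathbb P(|F|<p^2n)\le e^{-cn}$. The counts $N_i,N_j$ are i.i.d. binomial, so the de Moivre–Laplace estimate gives $\mathbb P(|N_i-N_j|=g)\ge c/\sqrt n$. The conditional probability of $|F|<p^2n$ is thus $O(1/\sqrt n)$, which the stated bound absorbs. □
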